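# How much can an active set strategy accelerate ISTA?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active set methods for the Lasso alternate between passes over all the columns of the design and cheap iterations on a few of them. We determine, up to logarithmic factors, how many passes they need for arbitrarily correlated designs. When the solution lies in the unit $\ell_1$ ball, a reweighted active set version of ISTA reaches the error $\tilde O(T^{-4})$ after $T$ passes, without momentum. Methods limited to $T$ full matrix-vector products cannot do better than $T^{-3}$. We prove that the exponent 4 is optimal among all randomized algorithms with active sets of polynomial size. On $\ell_p$ balls with $0<p\le1$, the optimal exponent is $2+2/p$. We also obtain the optimal trade-off, on the $\ell_1$ ball, between the number of outer iterations and the number of coordinates added in each.

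## 1 Introduction

Many inverse problems have far more unknowns than measurements and are regularized by an $\ell_1$ penalty. The basic example is the Lasso [2]:

$$\min_{x\in\mathbb R^N}\ \mathcal F(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1, \tag{1}$$

where $\lambda>0$ and the columns $\varphi_i$ of $\Phi\in\mathbb R^{M\times N}$ have norm at most 1. Active set solvers [3, 4, 5] exploit a difference of cost between two operations. A *pass* is one product $z\mapsto\Phi^*z$ and involves every column. A *read* returns a single column.

Kowalski, Weiss, Gramfort and Anthoine [1] combined such a strategy with ISTA. Their algorithm, AS-ISTA, makes one pass per outer iteration and adds $K$ violating coordinates to the active set. They proved convergence. They also observed a speed-up over FISTA on M/EEG problems, with a number of outer iterations inversely proportional to the size of the active set. They asked for a theory of how the parameters govern the speed. We give such a theory in the worst case.

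The best exponent known so far in this geometry is 3. It has mostly been studied for $\ell_2$–$\ell_1$ matrix games, where an accuracy $\delta$ plays the role of $\sqrt\varepsilon$ for an accuracy $\varepsilon$ in (1). Ball acceleration uses $\tilde O(\delta^{-2/3})$ passes together with reads [6, 7, 8]. The same number of full products suffices without reads [9], and this is optimal for deterministic algorithms [10]; see [11] for randomized lower bounds. Ouyang [12] obtains the rate $T^{-3}$ for quadratics on the $\ell_1$ ball. Other trade-offs are available when rows can be sampled cheaply as well [13, 14], but an active set method only has cheap access to columns.

### 1.1 Contributions and organization of the paper

A *forward product* is a product $x\mapsto\Phi x$, so a read is a special forward product. The table gives worst-case errors when $\|x^\star\|_1\le1$, for a minimizer $x^\star$.

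| Method | Error |
|---|---|
| $T$ passes and $T$ forward products, as in ISTA or FISTA | $\Omega(T^{-3})$ |
| $T$ passes at residuals and $W$ reads, as in AS-ISTA | $\Omega(T^{-3})$ |
| **Algorithm 1, with $T$ passes and $O(T^4)$ reads** | $\tilde O(T^{-4})$ |
| **Any algorithm with $T$ passes and $W$ forward products** | $\Omega(T^{-4})$ |

Here $W$ is arbitrary, and the hard instances have size polynomial in $T$ and $W$. The last two lines are the main results. They show that an active set gains exactly one power of $T$ over the $T^{-3}$ barrier.

Section 2 presents the algorithm and its analysis. Section 3 proves the lower bounds, and derives the optimal rates on $\ell_p$ balls and the dependence on $K$.

Several tools are borrowed. The reweighting is a soft version of Clarkson's [15], and the rescaling step comes from greedy approximation [16]. Rejection sampling from a Gibbs distribution near a reference point appears in [7]. It is combined with a sketch in [8], in order to save arithmetic. That paper also observes that rejection makes the iterates independent of the sketch.

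### 1.2 Notations

We assume $N\ge2$. An algorithm knows $M,N,y,\lambda$ and the stated bounds on $x^\star$. It may be adaptive and randomized, and only its accesses to $\Phi$ are counted. We write:

- $\|\cdot\|$ for the Euclidean norm, $(\delta_i)$ for the canonical basis, $P_Z$ for the orthogonal projector on a subspace $Z$, and $P_Z^\perp=\mathrm{Id}-P_Z$;
- $\mathcal F^\star=\mathcal F(x^\star)$, and $\mathcal T_\lambda$ for soft-thresholding;
- $z=y-\Phi x$ for the residual at $x$, and $v_i=(|\langle\varphi_i,z\rangle|-\lambda)_+$ for the *violations*;
- $\sigma_k(x^\star)$ for the $\ell_1$ norm of $x^\star$ after its $k$ largest entries in absolute value are removed;
- $C,c$ for positive absolute constants, which may change from line to line.

## 2 Reweighted AS-ISTA

### 2.1 Elementary steps

The *ISTA step on coordinate $i$* replaces $x_i$ by $\mathcal T_\lambda(x_i+\langle\varphi_i,z\rangle)$. *Rescaling* replaces $x$ by $tx$, where $t\ge0$ minimizes $\mathcal F(tx)$. It has a closed form in terms of $\Phi x=y-z$ and needs no access to $\Phi$. Either $t=0$ or the derivative in $t$ vanishes, so the resulting point is *balanced*:

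$$\langle z,\Phi x\rangle=\lambda\|x\|_1 .$$

**Lemma 1.**

(a) *The ISTA step on coordinate $i$ decreases $\mathcal F$ by at least $v_i^2/2$.*

(b) *If $x$ is balanced, then $\mathcal F(x)-\mathcal F^\star\le\sum_i|x_i^\star|v_i$.*

(c) *If $\mathcal F(x)\le\mathcal F(\bar x)$ and $\bar z=y-\Phi\bar x$, then $\mathcal F(\frac{x+\bar x}2)\le\mathcal F(\bar x)-\frac18\|z-\bar z\|^2$.*

(d) *$\mathcal F(0)-\mathcal F^\star\le\frac12\|x^\star\|_1^2$.*

*Proof.* (a) Adding $h$ to $x_i$ changes $\mathcal F$ by at most $-h\langle\varphi_i,z\rangle+h^2/2+\lambda(|x_i+h|-|x_i|)$. The step minimizes this expression. The expression is at most $-h\langle\varphi_i,z\rangle+h^2/2+\lambda|h|$, whose minimum is $-v_i^2/2$.

(b) By convexity and balance,
$$\mathcal F^\star\ge\tfrac12\|z\|^2-\langle z,\Phi(x^\star-x)\rangle+\lambda\|x^\star\|_1=\mathcal F(x)-\langle\Phi^*z,x^\star\rangle+\lambda\|x^\star\|_1 .$$

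(c) Use the parallelogram identity and the convexity of the penalty.

(d) A minimizer is balanced, so $\mathcal F(0)-\mathcal F^\star=\frac12\|\Phi x^\star\|^2$. ∎

### 2.2 The algorithm

The inputs are $R,\sigma,\varepsilon>0$ and an integer $k$ such that

$$\|x^\star\|_1\le R,\qquad \sigma_k(x^\star)\le\sigma\le R,\qquad \varepsilon\le R^2/2,\qquad 1\le k\le R^2/\varepsilon. \tag{2}$$

The choice $\sigma=R$ is always valid. For a sufficiently large absolute constant $C_0$, set

$$L=\ln(NR^2/\varepsilon),\qquad P=\lceil\log_2(R^2/\varepsilon)\rceil,\qquad n=\lceil6k\ln N\rceil,\qquad m=k\lceil C_0L\rceil .$$

There are $P$ stages. The stage with target accuracy $\bar\varepsilon$ uses

$$\theta=\frac{\bar\varepsilon}{12R},\quad \eta=\frac{k\bar\varepsilon}{2\sigma},\quad \tau=\frac{\eta}{2\ln N},\quad \rho=\tau\sqrt k,\quad U=\frac{16\bar\varepsilon}{\theta^2},\quad q_0=\frac n{2n+U},\quad q_1=\frac{\theta^2}{\eta^2}.$$

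Note that $q_0\le1/2$ and $q_1\le1/36$.

Coordinates enter the active set in two ways. Most are drawn from a probability vector $w$, which records past violations. The others are drawn among the largest current violations, which are located between passes by a sketch. Let $S\in\mathbb R^{m\times M}$ have independent $\mathcal N(0,1/m)$ entries, and let $\bar z$ be the residual used in the last pass. Once $S\Phi$ and $\Phi^*\bar z$ are known, one can compute

$$\tilde v_i=\big(|\langle\varphi_i,\bar z\rangle+\langle S\varphi_i,S(z-\bar z)\rangle|-\lambda\big)_+$$

without accessing $\Phi$. A *greedy draw* repeats the following until acceptance: propose $i$ with probability proportional to $e^{\tilde v_i/\tau}$, read $\varphi_i$, and accept with probability $\min\{1,e^{(v_i-\tilde v_i)/\tau-1}\}$.

Call the pair $(x,w)$ *settled* if $\sum_iw_iv_i\le\theta$ and $\max_iv_i\le\eta$.

**Algorithm 1: Reweighted AS-ISTA**

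Set $x=\bar x=0$ and $\bar z=y$. Compute $S\Phi$ and $\Phi^*y$ with $m+1$ passes. For $\bar\varepsilon=2^{P-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, run the following stage.

1. Let $w$ be uniform.
2. Repeat this inner iteration.
   - With probability $q_0$, go to 3. With probability $q_1$, choose $i$ by a greedy draw. With the remaining probability, draw $i$ from $w$.
   - Make the ISTA step on coordinate $i$, and rescale.
   - If $\|z-\bar z\|>\rho$, replace $x$ by whichever of $x$ and $(x+\bar x)/2$ has the smaller objective, rescale, and go to 3.
3. Set $\bar x=x$ and $\bar z=z$, and make the pass $\Phi^*\bar z$.
4. If $(x,w)$ is settled, *reweight*: multiply each $w_i$ by $1+\min\{1,v_i/(6k\theta)\}$ and normalize.
5. End the stage if it has made $n$ reweightings. Otherwise go to 2.

The objective never increases. Every inner iteration starts at a balanced point with $\|z-\bar z\|\le\rho$.

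**Lemma 2.** *At the end of a stage, $\mathcal F(x)-\mathcal F^\star\le\bar\varepsilon$.*

*Proof.* Let $v_{i,t}$ be the violations at the $t$-th reweighting, and $r_{i,t}=\min\{1,v_{i,t}/(6k\theta)\}$. Each normalizing factor is at most $1+1/(6k)$. Since $1+r\ge2^r$ on $[0,1]$ and the final weights are at most 1, every $i$ satisfies

$$\sum_{t=1}^n r_{i,t}\le\frac{\ln N+n/(6k)}{\ln2}\le\frac n{2k}. \tag{3}$$

Let $\mathcal K$ index the $k$ largest entries of $x^\star$. By (3), at least $n/2$ values of $t$ have $r_{i,t}<1$ for all $i\in\mathcal K$. For these $t$, we have $v_{i,t}=6k\theta r_{i,t}$ on $\mathcal K$, and $v_{i,t}\le(6k\theta+\eta)r_{i,t}$ elsewhere. Sum Lemma 1(b) over these $t$. By monotonicity of the objective and (3), the final point satisfies

$$\frac n2\big(\mathcal F(x)-\mathcal F^\star\big)\le\frac n{2k}(6k\theta R+\eta\sigma)=\frac n2\,\bar\varepsilon .\qquad∎$$

The *ideal run* is Algorithm 1 with each greedy draw replaced by an exact draw from the distribution $\pi_i\propto e^{v_i/\tau}$. It is independent of $S$.

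**Lemma 3.** *In expectation, a stage of the ideal run has at most $2n+2U$ inner iterations and at most $2n+16\bar\varepsilon/\rho^2$ passes.*

*Proof.* By Lemmas 1(d) and 2, the objective can decrease by at most $2\bar\varepsilon$ during the stage.

An inner iteration starting at an unsettled pair decreases $\mathcal F$ by at least $\theta^2/8$ in conditional expectation. This follows from Lemma 1(a) and Jensen's inequality, in each of two cases.

- If $\sum_iw_iv_i>\theta$, a draw from $w$ has probability at least $1/4$ and gains at least $\theta^2/2$ on average.
- If $\max_iv_i>\eta$, then $\sum_i\pi_iv_i\ge\max_iv_i-\tau\ln N\ge\eta/2$, because the entropy of $\pi$ is at most $\ln N$. The expected gain is at least $q_1\eta^2/8=\theta^2/8$.

The expected number of unsettled iterations is therefore at most $U$. An iteration starting at a settled pair leads directly to a reweighting with probability $q_0$, so the expected number of those is at most $n/q_0=2n+U$.

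On average, the random exit causes at most $q_0(2n+2U)\le2n$ passes. Every other pass follows a decrease of at least $\rho^2/8$ since the previous pass, by Lemma 1(c). There are at most $16\bar\varepsilon/\rho^2$ of these. ∎

**Theorem 1.** *Under (2), with probability at least $0.9$, Algorithm 1 returns $x$ with $\mathcal F(x)-\mathcal F^\star\le\varepsilon$ after at most*

$$CL^2\Big(k+\frac{\sigma^2}{k^3\varepsilon}\Big)\ \text{ passes}\qquad\text{and}\qquad C\Big(\frac{R^2}\varepsilon+kL^2\Big)\ \text{ reads}.$$

*The output is supported on the columns read. In particular, $\sigma=R$ and $k=\lceil(R^2/\varepsilon)^{1/4}\rceil$ give $O(L^2(R^2/\varepsilon)^{1/4})$ passes.*

*Proof.* We have $U=2304R^2/\bar\varepsilon$ and $16\bar\varepsilon/\rho^2=256\sigma^2\ln^2N/(k^3\bar\varepsilon)$. Summing Lemma 3 over the stages and adding the first $m+1$ passes gives the stated pass bound for the ideal run, in expectation. Its expected number of inner iterations is $D\le C(R^2/\varepsilon+kL^2)$.

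For fixed vectors $\varphi,h$ and $0<t\le1$, the $\chi^2$ tail bound and polarization give

$$\mathbb P\big(|\langle S\varphi,Sh\rangle-\langle\varphi,h\rangle|>t\|\varphi\|\|h\|\big)\le4e^{-mt^2/8}.$$

Apply this conditionally on the ideal run, with $h=z-\bar z$ and $t=k^{-1/2}$. The probability that $\|\tilde v-v\|_\infty>\tau$ at the start of some inner iteration is at most $4NDe^{-m/(8k)}$. This is at most $0.01$ for $C_0$ large enough.

When $\|\tilde v-v\|_\infty\le\tau$, each proposal is accepted with probability at least $e^{-2}$, and the accepted index has law exactly $\pi$. The real and ideal runs can thus be coupled to agree until this inequality first fails. Until then, an inner iteration uses at most $e^2$ reads on average. Markov's inequality, applied to the passes and to the reads, and Lemma 2 conclude the proof. ∎

**Remark 1.** The proof covers the $\ell_1/\ell_2$ penalty used for M/EEG in [1]. With $d$ time samples, use row norms in place of absolute values, block soft-thresholding, and the Frobenius norm for residuals. Apply the sketch inequality to each time sample, and replace $L$ by $L+\ln d$.

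**Remark 2.** A greedy draw costs $O(m(M+N))$ arithmetic operations. When $\sigma^2\le k^4\varepsilon$, the ideal run makes $q_1D=O(k^2+L^2)$ such draws on average. For dense $\Phi$, their cost is then dominated by that of the passes once $\min(M,N)\ge k^2+L^2$. We do not claim a better running time than methods with cheap access to arbitrary entries of $\Phi$ [8, 13].

## 3 Lower bounds

The hard instance is a chain whose links are discovered one at a time, as in classical oracle lower bounds (see [6]). Two features are added. Each link is weak enough to be invisible to a sketch, and each link is carried by many noisy columns. The sparse solution uses one column per link, chosen so that their noises nearly cancel.

The *transcript* of a run is its list of queries and answers.

### 3.1 Hiding a sparse relation

Fix $s$ disjoint blocks of $b$ indices in $\{1,\dots,N\}$. Let $I$ contain one independent uniform index from each block, and set $\omega_I=s^{-1/2}\sum_{i\in I}\delta_i$. Let $G\in\mathbb R^{M\times N}$ and $g\in\mathbb R^M$ be standard Gaussian, with $G,g,I$ independent. For a fixed $a\in\mathbb R^M$ with $\|a\|^2\le M$ and for $0<\kappa\le1$, define

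$$G'=G+(a+\kappa g-G\omega_I)\,\omega_I^* .$$

**Lemma 4.** *Let $s,T<M$ and $W\ge1$. Consider a deterministic procedure making at most $T$ passes and $W$ forward products. Suppose that, on every matrix, the span $Z$ of its pass queries satisfies $\|P_Za\|\le1$. Then its transcripts on $G$ and $G'$ are at total variation distance at most*

$$C\,(MWA/\kappa)^2\,b^{-1/8},\qquad\text{where }A=e\,\kappa^{-T/s}.$$

*Proof.* We may assume $b^{1/8}\ge(MA)^2$, since otherwise the bound is trivial. By Gram–Schmidt, we may take the pass queries $z_1,\dots,z_T$ orthonormal, padding with vectors orthogonal to $a$ if necessary. The forward queries $x_j$ may also be taken orthonormal. Let $X$ be their span, and $X_t$ the span of those made before $z_t$.

Probabilities below refer to the run on $G$. At any time, given the transcript, $P_Z^\perp GP_X^\perp$ is standard Gaussian on $Z^\perp\otimes X^\perp$, for the current spans $Z$ and $X$. This follows by induction on the queries. Put $\mu_t=\langle z_t,a\rangle$, so that $\|\mu\|\le1$. Let $f_t$ be the density of $\mathcal N(\mu_t,\kappa^2)$ with respect to $\mathcal N(0,1)$.

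*Step 1: an approximate likelihood ratio.* Take auxiliary independent standard Gaussian vectors $g_t\in\mathbb R^N$, and set
$$\Gamma_t=P_{X_t}^\perp G^*z_t+P_{X_t}g_t .$$
Given the past, $\Gamma_t$ is standard Gaussian. Define $h_{I,t}=\langle\Gamma_t,\omega_I\rangle$ and $Y_I=\prod_tf_t(h_{I,t})$. Then $\mathbb EY_I=1$. Under the measure with density $Y_I$, the variables $h_{I,t}-\mu_t$ are independent $\mathcal N(0,\kappa^2)$. Hence

$$\mathbb E\big[Y_I\|h_I-\mu\|\big]\le\sqrt T. \tag{4}$$

For standard Gaussians $h,h'$ with correlation $r\in[0,1]$, a Gaussian integral gives

$$\mathbb E f_t(h)f_t(h')=\frac{\exp\big(r\mu_t^2/(1+r(1-\kappa^2))\big)}{\sqrt{1-r^2(1-\kappa^2)^2}}\le\big(e^{\mu_t^2}/\kappa\big)^r .$$

The inequality holds because $-\frac12\ln(1-r^2(1-\kappa^2)^2)$ is convex in $r$, vanishes at 0, and is at most $\ln(1/\kappa)$ at 1.

Take $r=|I\cap I'|/s$. Dividing each factor of $Y_IY_{I'}$ by its conditional expectation produces a martingale of mean one. The product of the divisors is surely at most $(e\kappa^{-T})^r$. Thus $\mathbb EY_IY_{I'}\le A^{|I\cap I'|}$.

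Let $\bar Y=\mathbb E_IY_I$ and $\bar Y_i=\mathbb E_I[Y_I\mathbf 1_{i\in I}]$. For independent $I,I'$, the overlap is binomial with parameters $s$ and $1/b$. Since $sA\le b$,

$$\operatorname{Var}\bar Y\le(1+A/b)^s-1\le\frac{2sA}b,\qquad \mathbb E\sum_i\bar Y_i^2\le\mathbb E\big[|I\cap I'|A^{|I\cap I'|}\big]\le\frac{esA}b. \tag{5}$$

*Step 2: forward products see few indices.* Call $i$ *heavy* if $\|P_X\delta_i\|^2>b^{-1/2}$. There are at most $W\sqrt b$ heavy indices, because $\operatorname{tr}P_X\le W$. By Cauchy–Schwarz and (5),

$$\mathbb E\sum_{i\text{ heavy}}\bar Y_i\le\sqrt{eWsA}\;b^{-1/4}. \tag{6}$$

Let $o_j$ be the component of $Gx_j$ orthogonal to the pass queries made before $x_j$. It is conditionally standard Gaussian on a subspace, and

$$\sum_j\|o_j\|^2=\sum_t\|P_{X_t}G^*z_t\|^2+\|P_Z^\perp GP_X\|_F^2 .$$

Set $B^2=2\sum_j\|o_j\|^2+2\sum_t\|P_{X_t}g_t\|^2$. Then $\mathbb EB^2\le4MW$, so

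$$\mathbb P(B>b^{1/8})\le4MWb^{-1/4}. \tag{7}$$

*Step 3: the true likelihood ratio.* Suppose that $B\le b^{1/8}$ and that $I$ has no heavy index. Then $\alpha=\|P_X\omega_I\|^2\le sb^{-1/2}\le1/2$. Define
$$\Delta_t=\langle z_t,G\omega_I\rangle-h_{I,t},\qquad \nu=P_Z^\perp GP_X\omega_I .$$
Both $\|\Delta\|$ and $\|\nu\|$ are at most $B\sqrt\alpha\le\chi$, where $\chi=\sqrt s\,b^{-1/8}\le1$.

Given $I$, the density of $G'$ with respect to $G$ is the ratio of $\mathcal N(a,\kappa^2\mathrm{Id})$ to $\mathcal N(0,\mathrm{Id})$, evaluated at $G\omega_I$. The likelihood ratio $\Lambda_I$ of the transcript is its conditional expectation. Given the transcript, $P_Z^\perp G\omega_I$ has law $\mathcal N(\nu,(1-\alpha)P_Z^\perp)$. Therefore

$$\Lambda_I=Q\prod_tf_t(h_{I,t}+\Delta_t),\qquad Q=(1-\alpha)^{-\frac{M-T}2}\,\mathbb E_H\exp\Big(\frac{\|H\|^2}2-\frac{\|H-\nu\|^2}{2(1-\alpha)}\Big),$$

where $H\sim\mathcal N(P_Z^\perp a,\kappa^2P_Z^\perp)$. Jensen's inequality gives

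$$\ln Q\ge-\alpha(\|a\|^2+M)-2\|a\|\|\nu\|-\|\nu\|^2\ge-5M\chi .$$

Since $\ln f_t(h)=-\ln\kappa-(h-\mu_t)^2/(2\kappa^2)+h^2/2$, the shift $\Delta$ lowers $\sum_t\ln f_t$ by at most $2\chi(1+\|h_I-\mu\|)/\kappa^2$. Using $e^{-u}\ge1-u$, we obtain

$$\Lambda_I\ge Y_I-7M\chi\kappa^{-2}\,Y_I(1+\|h_I-\mu\|).$$

For the other sets $I$, use $\Lambda_I\ge0$. The total variation distance is $\mathbb E(1-\mathbb E_I\Lambda_I)_+$. By (4)–(7), it is at most

$$4MWb^{-1/4}+\sqrt{2sA/b}+\sqrt{eWsA}\,b^{-1/4}+7M\chi\kappa^{-2}(1+\sqrt T),$$

which implies the stated bound. ∎

### 3.2 Optimality of the number of passes

**Theorem 2.** *Let $T,W\ge1$ and $N\ge(2TW)^C$. For every randomized algorithm making at most $T$ passes and $W$ forward products, there is an instance of (1) with $M\le N$ such that:*

- *the minimizer is unique and has $T$ nonzero entries, each in $(0,1/T]$;*
- *with probability at least $0.9$, the output $\hat x$ satisfies $\mathcal F(\hat x)-\mathcal F^\star\ge c/T^4$.*

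*Proof.* It suffices to give one distribution of instances that defeats every deterministic algorithm. We add the forward product $\Phi\hat x$ to the run and increase $W$ by one, so that the transcript determines $\mathcal F(\hat x)$. The columns will first have norm at most 2.

*Construction.* Put

$$\ell=T+1,\quad \beta=\frac1{20\ell T^{3/2}},\quad \gamma=\ell\beta\sqrt T=\frac1{20T},\quad \lambda=\frac{\ell\beta^2}2,\quad \kappa=\sqrt{T\lambda},\quad \zeta=\frac{\lambda^2}{100}.$$

For a large absolute constant $C_1$, let $M=\lceil C_1\zeta^{-2}\ln N\rceil$ and $b=\lceil(C_1MW/\kappa^2)^{16}\rceil$. These are polynomial in $T,W,\ln N$. The assumption on $N$ therefore ensures $N\ge(C_1T^2bM^2W^2)^8$.

Fix a unit vector $e_0\in\mathbb R^M$. Draw independently:

- uniform unit vectors $e_1,\dots,e_T$;
- vectors $g,\xi_1,\dots,\xi_N$ with law $\mathcal N(0,\mathrm{Id}/M)$;
- uniform positions $i(j,l)\in\{1,\dots,N\}$, for $1\le j\le T$ and $1\le l\le b$.

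Let $\Xi$ have columns $\xi_i$, and define

$$y=2\ell\beta e_0,\qquad d_j=(2\ell-j)T\beta\,(e_{j-1}-e_j),\qquad \Phi^0=\Xi+\sum_{j,l}d_j\delta_{i(j,l)}^* .$$

The coefficient in $d_j$ is at most $1/(10\sqrt T)$. If the positions are distinct, they form $T$ blocks of size $b$. In that case draw $I$ as in Section 3.1 and set

$$\Phi^1=\Phi^0+(\gamma e_T+\kappa g-\Xi\omega_I)\,\omega_I^* .$$

Otherwise set $\Phi^1=\Phi^0$. The hard instance is $\Phi^1$. We show that it cannot be distinguished from $\Phi^0$, whose optimal value is larger.

*Step 1: each pass advances by one link.* Let $Z_t$ be the span of the first $t$ pass queries. The *guarded run* aborts before the $t$-th pass is answered if

$$M\|P_{Z_t}e_j\|^2>25T\quad\text{for some }j\in\{t,\dots,T\}. \tag{8}$$

Fix $t$, and stop the guarded run on $\Phi^0$ when it has chosen its $t$-th pass query. The span $Z$ of the passes answered so far satisfies $\sqrt M\|P_Zd_j\|\le1$ for every $j\ge t$.

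Remove the terms $d_j\delta_{i(j,l)}^*$ with $j\ge t$, one at a time. For each removal, condition on the vectors $e_j$ and on all other positions. The other terms then form a known additive matrix. Lemma 4 applies with $G=\sqrt M\,\Xi$, $a=\sqrt Md_j$, $s=1$, variance parameter 1, and one block of size $N$. All the removals together change the law of the stopped run, jointly with the $e_j$, by at most $CTb(MW)^2N^{-1/8}$.

On the remaining matrix, the queries of the unguarded algorithm are independent of $e_t,\dots,e_T$. For a uniform unit vector $e$ and a fixed space $Z$ of dimension at most $T$, we have $\mathbb E\exp(M\|P_Ze\|^2/4)\le2^{T/2}$. Indeed, $M\|P_Ze\|^2$ is a conditional expectation of a $\chi^2_{\dim Z}$ variable, so Jensen's inequality applies. Summing over $t$ and $j$, the probability of aborting on $\Phi^0$ is at most

$$T^22^{T/2}e^{-25T/4}+CT^2b(MW)^2N^{-1/8}\le0.02 .$$

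*Step 2: the relation stays hidden.* Condition on the $e_j$ and on distinct positions. By (8), the whole guarded run satisfies $\|P_Za\|\le1$ for $a=\gamma\sqrt Me_T$. Apply Lemma 4 with $s=T$, so that $A=e/\kappa$. By the choice of $b$, the guarded transcripts on $\Phi^0$ and $\Phi^1$ are at distance at most $0.01$.

*Step 3: the two optimal values.* By Gaussian and spherical concentration and a union bound, the following event $\mathcal G$ has probability at least $0.99$: the positions are distinct, and the Gram matrix of $e_0,\dots,e_T,g,\xi_1,\dots,\xi_N$ is entrywise within $\zeta$ of the identity.

On $\mathcal G$, the inner product of two combinations of these vectors can be computed as if the vectors were orthonormal. The error is at most $\zeta$ times the product of the $\ell_1$ norms of the coefficients. Each column of $\Phi^0$ or $\Phi^1$ has coefficients of $\ell_1$ norm at most 3, and Euclidean norm at most 2.

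Let $z^0=2\beta\sum_{j=0}^Te_j$. Then $\|(\Phi^0)^*z^0\|_\infty\le\zeta\le\lambda$. By weak duality, every $x$ satisfies, for the matrix $\Phi^0$,

$$\mathcal F(x)\ge\langle z^0,y\rangle-\tfrac12\|z^0\|^2\ge4\lambda-\zeta. \tag{9}$$

For $\Phi^1$, let $u=T^{-1}\sum_{i\in I}\delta_i$. Its residual is exactly

$$z=y-\frac1T\sum_jd_j-\frac{\gamma e_T+\kappa g}{\sqrt T}=\beta\sum_{j=0}^Te_j-\sqrt\lambda\,g .$$

Hence

$$\mathcal F^\star\le\mathcal F(u)\le\tfrac52\lambda+\zeta. \tag{10}$$

*Step 4: the minimizer is sparse.* Stay on $\mathcal G$, with the matrix $\Phi^1$. Up to an error $\zeta$, the correlation $\langle\varphi_i,z\rangle$ equals 0 for $i\notin I$, and equals $(\gamma\beta-\kappa\sqrt\lambda)/\sqrt T=\lambda$ for $i\in I$.

For $x$ supported on $I$, the part of $\Phi^1x$ carried by the $\xi_i$ and $g$ is
$$\Xi\big(x-\langle\omega_I,x\rangle\omega_I\big)+\kappa\langle\omega_I,x\rangle g .$$
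In the orthonormal computation, its squared norm is at least $\kappa^2\|x\|^2$. The true Gram matrix of the columns in $I$ therefore has least eigenvalue at least $\kappa^2-9T\zeta\ge T\lambda/2$.

We can thus correct $u$ on $I$ to a vector $x^\star$ whose residual has correlation exactly $\lambda$ with each of these columns, with
$$\|x^\star-u\|_1\le2\zeta/\lambda=\lambda/50 .$$
Its entries on $I$ lie in $(0,2/T]$. Outside $I$, the correlations are at most $\zeta+4\lambda/50<\lambda$ in absolute value. The optimality conditions hold strictly off $I$, and the columns in $I$ are independent. So $x^\star$ is the unique minimizer.

*Conclusion.* On $\Phi^0$, with probability at least $0.97$, the run does not abort and its output satisfies (9). By Step 2, the same event has probability at least $0.96$ on $\Phi^1$. Intersecting with $\mathcal G$ and using (10), we get $\mathcal F(\hat x)-\mathcal F^\star\ge\lambda$ with probability at least $0.95$.

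Finally, replace $(\Phi^1,y,\lambda)$ by $(\Phi^1/2,\,y/4,\,\lambda/8)$. This halves the columns and the minimizer, and divides objective gaps by 16. Since $\lambda\ge1/(1600T^4)$, the theorem follows. ∎

### 3.3 The optimal rates

In the next statement, reaching an accuracy means reaching it with probability at least $0.9$ on every instance of the class.

**Theorem 3.** *Let $\varepsilon\le cR^2$.*

(a) *Let $0<p\le1$, and consider the instances having a minimizer with $\|x^\star\|_p\le R$. Algorithm 1 reaches accuracy $\varepsilon$ with*
$$O\big(L^2(R^2/\varepsilon)^{p/(2+2p)}\big)$$
*passes and $O(L^2R^2/\varepsilon)$ reads. Any algorithm with $W$ forward products needs $\Omega((R^2/\varepsilon)^{p/(2+2p)})$ passes, once $N$ exceeds a fixed polynomial in $W$ and $R^2/\varepsilon$.*

(b) *Let $p=1$. Suppose that an outer iteration consists of one pass and at most $K$ reads, and that the output is supported on the columns read. Once $N$ exceeds a fixed polynomial in $K$ and $R^2/\varepsilon$, the optimal number of outer iterations is, up to a factor $O(L^2)$,*

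$$\frac{R^2}{K\varepsilon}+\Big(\frac{R^2}\varepsilon\Big)^{1/4}.$$

*Proof.* (a) We have $\|x^\star\|_1\le R$. The entries outside the $k$ largest are at most $Rk^{-1/p}$, so $\sigma_k(x^\star)\le Rk^{1-1/p}$. Apply Theorem 1 with this $\sigma$ and $k=\lceil(R^2/\varepsilon)^{p/(2+2p)}\rceil$.

In Theorem 2, $\|x^\star\|_p\le T^{1/p-1}$. Multiplying $y$ and $\lambda$ by $RT^{1-1/p}$ gives an instance of the class with error at least $cR^2T^{-2-2/p}$.

(b) For the upper bound, insert an extra pass in Algorithm 1 after every $K$ reads. The second term of the lower bound is (a).

For the first term, scale to $R=1$ and let $W=KT$. Take the identity matrix of size $2W$, padded with zero columns, with $y_i=1/(2W)$ and $\lambda=1/(4W)$. Then $\|x^\star\|_1=1/2$. At least $W$ of the first $2W$ output coordinates are zero, and each contributes $1/(32W^2)$ to the error. Hence $\varepsilon\ge1/(32KT)$. ∎

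### 3.4 Both ingredients are needed

Algorithm 1 uses many reads, and it makes some passes on random vectors. Without either, the exponent is at most 3. Part (a) below is the Lasso counterpart of the bounds for games in [10, 11]. We include it for completeness, using the Wishart argument of [17, 18].

**Proposition 1.** *In each case below, some instance with $\|x^\star\|_1\le1$ forces an error at least $c/T^3$ with probability at least $0.9$.*

(a) *The algorithm makes at most $T$ passes and forward products in total.*

(b) *The algorithm makes $T$ passes and $W$ reads, and $N\ge CTW$. Each pass query lies in the span of $y$ and the columns already read, and the output is supported on the columns read.*

*Proof.* (a) Let $M=101(T+1)$, $N=9M$ and $y=\delta_1$. For $r\in\{M-1,M\}$, let $\Phi=H_1H_2^*$, where $H_1\in\mathbb R^{M\times r}$ and $H_2\in\mathbb R^{N\times r}$ are standard Gaussian. Stack them into $H$. Each query, including the final product $\Phi\hat x$, can be answered from one product with $HH^*$.

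Take these $T+1$ queries $u_t$ orthonormal, and let $\Pi$ project on the span of the $H^*u_j$ with $j<t$. The earlier queries and answers determine $H\Pi H^*$. Gaussian conditioning gives

$$HH^*u_t=H\Pi H^*u_t+X_tu_t+\sqrt{X_t}\,g_t .$$

Here, given the past, $X_t\sim\chi^2_{r-t+1}$, and $g_t$ is an independent standard Gaussian vector orthogonal to $u_1,\dots,u_t$. The transcript thus depends on $r$ only through the $X_t$. For $j\ge3$,
$$\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j-1})\le\tfrac18(\ln\Gamma)''\big(\tfrac{j-1}2\big)\le\frac1{2(j-1)} .$$
By Pinsker's inequality, the transcripts for the two values of $r$ are at distance at most $0.05$.

If $r=M-1$, the range of $\Phi$ is a uniform hyperplane, so $\mathcal F^\star\ge5\cdot10^{-5}/M$ with probability at least $0.99$.

If $r=M$, the following hold together with probability at least $0.98$:

- $\|H_1\|\le3\sqrt M$, and the rows of $H_2$ have norm at most $2\sqrt M$;
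- the least singular value of $H_2$ is at least $\sqrt M$;
- $\|H_1^{-1}y\|\le100$, since this norm is distributed as $1/|\mathcal N(0,1)|$.

Then $u=H_2(H_2^*H_2)^{-1}H_1^{-1}y$ satisfies $\Phi u=y$ and $\|u\|_1\le300$. With $\lambda=10^{-7}/M$, we get $\mathcal F^\star\le3\cdot10^{-5}/M$ and $\|x^\star\|_1\le300$. The error is therefore at least $2\cdot10^{-5}/M$ with probability at least $0.9$. The columns have norm at most $6M$, so normalizing them and $x^\star$ divides the error by $(1800M)^2$.

(b) Let $\ell=T+1$. Take $e_0,\dots,e_T$ orthonormal and $e_\ell=0$. Place the links $(e_{j-1}-e_j)/2$, for $1\le j\le\ell$, at distinct random positions among zero columns. Set $y=e_0/(2\ell)$ and $\lambda=1/(16\ell^3)$. Weight $1/\ell$ on each link fits $y$ exactly, so $\mathcal F^\star\le\lambda$ and $\|x^\star\|_1\le1$.

Disclose the position of link $t$ at pass $t$. As long as no undisclosed link has been read, that pass query lies in the span of $e_0,\dots,e_{t-1}$ and reveals nothing further. Each read finds an undisclosed link with probability at most $\ell/(N-W-\ell)$. So, with probability at least $0.9$, link $\ell$ is never read. In that case $\Phi\hat x$ is orthogonal to $\sum_je_j$, and $\mathcal F(\hat x)\ge1/(8\ell^3)=2\lambda$. ∎

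The minimizers in Proposition 1 have $O(T)$ nonzero entries. Rescaling as in Theorem 3 shows that both classes have error $\Omega(T^{-1-2/p})$ on the unit $\ell_p$ ball, for each fixed $p\le1$.

## 4 Conclusion

With suitably chosen coordinates, an active set version of ISTA needs fewer passes in the worst case than any method based on full products alone. On the $\ell_1$ ball, the optimal number of outer iterations is inversely proportional to $K$, in line with the observation in [1], until $K$ is about $(R^2/\varepsilon)^{3/4}$. Beyond that point it stays near $(R^2/\varepsilon)^{1/4}$. One coordinate update per column read is enough to attain these rates. Two questions remain.

1. For $p<1$, the number of passes is optimal up to logarithms, but we do not know the smallest number of reads that attains it.
2. Algorithm 1 needs a bound on $\|x^\star\|_1$, its constants are not tuned, and we have not tested it numerically. It remains to be seen whether reweighting and sketching also help on M/EEG lead fields.
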